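# A short proof of the convex hull theorem for the resource loading problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song, Kis and Leus gave a complete linear description of the polytope of feasible intensity assignments of a single order in their execution-interval formulation of the resource loading problem. Their proof combines disjunctive programming with network flows. We prove the same theorem by a least-squares choice and one transfer of work between two periods. The only outside fact used is that a continuous function attains its minimum on a nonempty compact set.

**Keywords:** resource loading, mixed-integer programming, convex hull, least squares

## 1 Introduction

In the resource loading problem, the work of each order is distributed over a horizon of $H$ periods. An order is processed during an interval of consecutive periods, which cannot begin before its release period. In each period of this interval it receives a fraction of its work, called the *intensity*, between given bounds $LB$ and $UB$. The execution-interval formulation of Song et al. [11] represents an order by a vector $y$ of intensities and a binary vector $a$ that selects the interval. The question is which inequalities describe the convex hull $P$ of the feasible pairs $(y,a)$.

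**Example 1.** Let $H=6$, $LB=1/4$ and $UB=1/2$, with release period 1, and give weight $1/2$ to each of the intervals $\{1,2,3\}$ and $\{4,5,6\}$. The vector $y=(3,3,3,5,5,5)/24$ sums to 1 and respects the averaged bounds $1/8\le y_t\le 1/4$. However, every mixture of feasible assignments with these weights places half of the work in the first three periods, whereas $y$ places only $3/8$ there. Bounds on single periods therefore do not suffice.

Song et al. [11, Theorem 1] show that one inequality for each *set* of periods does suffice. They use a theorem of Balas [1] to obtain an extended formulation, interpret it as a flow problem with lower bounds, and remove these bounds by passing to a second network. They then apply the max-flow min-cut theorem of Ford and Fulkerson [4], rearrange the capacity of a general cut, and discard the dominated cuts. Kis and Horváth [8] develop the network approach for more general unions of polytopes.

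Another route goes through polymatroid theory. For fixed $a$, the corresponding slice of $P$ is a weighted Minkowski sum; see Vielma [12] for this view of disjunctive formulations. Here the summands are base polytopes, so the sum theorem for generalized polymatroids applies (see Frank [5]). Mukhi et al. [10] use that theorem for closely related sets in energy scheduling. The sum theorem, however, contains the main difficulty. Written out in the standard way, this route needs a supermodularity check, the greedy theorem of Edmonds [3], and the fact that a polytope is determined by its support function.

Our proof needs no networks, duality, separating hyperplanes or submodularity. We take the mixture of feasible assignments that is closest to $y$, and apply the inequality for the set of periods in which this mixture exceeds $y$. The device itself is classical. Fujishige [6] studies quadratic minimization over the bases of a polymatroid, where the level sets of the optimum are tight. Hajek [7] characterizes balanced loads by the absence of improving transfers between two resources. Dax [2] proves Farkas' lemma through a least-squares problem. Our contribution is to apply this device to the assignments of the individual intervals, where the coefficients of the required inequality can be read off directly.

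Section 2 defines $P$ and verifies the inequalities. Section 3 proves that they are sufficient and draws a consequence for separation, and Section 4 concludes.

## 2 Execution intervals and valid inequalities

In this section we recall the polytope and the inequalities of [11]. We write $I$ for the interval $\{k,\dots,\ell\}$ that is indexed there by $(k,\ell)$.

### 2.1 The polytope of an individual order

Let $T=\{1,\dots,H\}$, and write $x(S)=\sum_{t\in S}x_t$ for $x\in\mathbb R^T$ and $S\subseteq T$. Fix an order with release period $r\in T$ and bounds $0<LB\le UB\le 1$. Let $\mathcal E$ be the family of intervals $I\subseteq\{r,\dots,H\}$ with $LB\cdot|I|\le 1\le UB\cdot|I|$. The polytope $P$ is the convex hull of the solutions $(y,a)\in\mathbb R_+^T\times\{0,1\}^{\mathcal E}$ of

$$LB\sum_{I\in\mathcal E:\,t\in I}a_I\;\le\; y_t\;\le\; UB\sum_{I\in\mathcal E:\,t\in I}a_I\qquad (t\in T),\tag{1}$$

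$$y(T)=1,\qquad \sum_{I\in\mathcal E}a_I=1.\tag{2}$$

In any such solution, $a$ is a unit vector $e_I$. The constraints then say that $y$ vanishes outside $I$, lies between $LB$ and $UB$ on $I$, and sums to 1. Since $y_t=1-y(I\setminus\{t\})$ for $t\in I$, no solution is lost if the bounds are tightened to

$$LB_I=\max\{LB,\;1-UB\cdot(|I|-1)\},\qquad UB_I=\min\{UB,\;1-LB\cdot(|I|-1)\}.$$

The solutions are thus exactly the pairs $(x,e_I)$ with $I\in\mathcal E$ and $x$ in

$$X_I=\{x\in\mathbb R^T:\ x(T)=1,\ \ LB_I\le x_t\le UB_I\ \text{ for } t\in I,\ \ x_t=0\ \text{ for } t\notin I\}.$$

Each $X_I$ is compact. It is also nonempty, because the constant intensity $1/|I|$ on $I$ is feasible by the definition of $\mathcal E$.

### 2.2 Valid inequalities

For $I\in\mathcal E$ and $S\subseteq T$, put

$$f_I(S)=\max\bigl\{LB_I\cdot|I\cap S|,\ \ 1-UB_I\cdot|I\setminus S|\bigr\}.$$

Inequalities (42) of [11] read

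$$y(S)\ \ge\ \sum_{I\in\mathcal E}a_I\,f_I(S)\qquad(S\subseteq T).\tag{3}$$

**Proposition 1.** *If $x\in X_I$ and $S\subseteq T$, then $x(S)\ge f_I(S)$. Consequently, every point of $P$ satisfies* (3).

*Proof.* We have $x(S)=x(I\cap S)\ge LB_I\cdot|I\cap S|$ and $x(S)=1-x(I\setminus S)\ge 1-UB_I\cdot|I\setminus S|$. Hence the linear inequalities (3) hold at all the points $(x,e_I)$, and so on their convex hull. $\square$

## 3 Polyhedral results

### 3.1 The linear description of $P$

Define

$$\mathcal P=\bigl\{(y,a)\in\mathbb R_+^T\times[0,1]^{\mathcal E}:\ (y,a)\text{ satisfies (2) and (3)}\bigr\}.$$

**Theorem 1** (Song et al. [11]). $\mathcal P=P$.

*Proof.* Proposition 1 gives $P\subseteq\mathcal P$. Conversely, let $(y,a)\in\mathcal P$. As the sets $X_I$ are nonempty and compact, we can choose vectors $x^I\in X_I$, one for each $I\in\mathcal E$, that minimize

$$\sum_{t\in T}d_t^2,\qquad\text{where}\quad d=\sum_{I\in\mathcal E}a_Ix^I-y.\tag{4}$$

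Let $S=\{t\in T: d_t>0\}$, and consider an interval $I$ with $a_I>0$.

Suppose that $x^I_s>LB_I$ for some $s\in I\cap S$ and that $x^I_t<UB_I$ for some $t\in I\setminus S$. For small $\varepsilon>0$, moving the amount $\varepsilon/a_I$ from $x^I_s$ to $x^I_t$ keeps $x^I$ in $X_I$ and changes the sum of squares by

$$(d_s-\varepsilon)^2+(d_t+\varepsilon)^2-d_s^2-d_t^2=2\varepsilon\,(\varepsilon-d_s+d_t).$$

Since $d_s>0\ge d_t$, this is negative for small $\varepsilon$, contradicting minimality.

Therefore $x^I$ equals $LB_I$ throughout $I\cap S$, or it equals $UB_I$ throughout $I\setminus S$. In the first case $x^I(S)=LB_I\cdot|I\cap S|$, and in the second $x^I(S)=1-UB_I\cdot|I\setminus S|$. Either way, $x^I(S)\le f_I(S)$. Summing with the weights $a_I$ gives

$$d(S)\ \le\ \sum_{I\in\mathcal E}a_If_I(S)-y(S).\tag{5}$$

By (3), the right-hand side is at most 0. Since $d$ is positive on $S$, the set $S$ is empty, that is, $d\le 0$. But $d(T)=\sum_I a_I-y(T)=0$ by (2), so $d=0$. Hence

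$$(y,a)=\sum_{I\in\mathcal E}a_I\,(x^I,e_I)\in P.\qquad\square$$

### 3.2 Separation

The same minimization finds a cut when there is one. This subsection is not needed for Theorem 1.

**Corollary 1.** *Let $(y,a)$ satisfy* (2) *and $a\ge0$, and let $d$ come from a minimizer of* (4). *Then $S=\{t: d_t>0\}$ maximizes the violation*

$$v(R)=\sum_{I\in\mathcal E}a_If_I(R)-y(R)$$

*over all $R\subseteq T$, and $v(S)=d(S)$.*

*Proof.* The derivation of (5) used neither (3) nor $y\ge0$. For every $R\subseteq T$, Proposition 1, the definition of $S$ and (5) give, in turn, $v(R)\le d(R)\le d(S)\le v(S)$. Taking $R=S$ shows that $v(S)=d(S)$. $\square$

**Example 2.** For the point of Example 1, every choice of the $x^I$ gives $d_1+d_2+d_3=1/8$ and $d_4+d_5+d_6=-1/8$. The sum of squares is therefore smallest at $d=(1,1,1,-1,-1,-1)/24$, which constant intensities attain. The corollary returns $S=\{1,2,3\}$, with violation $1/8$.

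Problem (4) is a convex quadratic program with linear constraints and at most $H\cdot|\mathcal E|$ variables. Kozlov et al. [9] show that such programs, given rational data, can be solved exactly in polynomial time. For rational input, Corollary 1 thus also recovers the polynomial-time separability of (3) established in [11, Theorem 4]. We claim no computational advantage over the maximum-flow routine used there.

## 4 Conclusions

We have given an elementary proof of the linear description of the single-order polytope in the execution-interval formulation, under the same assumptions as in [11]. The proof also explains the form of the inequalities. Work can be moved out of a set $S$ until either the lower bounds inside $S$ or the upper bounds outside $S$ are all reached, and these two obstructions are the two terms of $f_I(S)$.
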